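# THE INFEASIBILITY TEST OF THE AFFINE SCALING METHOD ON RANDOM LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The affine scaling method for $Ax=b$, $x>0$ reports infeasibility when its least-squares multiplier is a Farkas certificate. Wei asserted that this happens on every infeasible system. We study $m\times n$ Gaussian systems with $m/n\to\delta\in(1/2,1)$ and $b=\theta Ae+\sqrt n\,g$, started at $Me$. They are infeasible when $\theta$ is below an explicit constant $\theta_c>0$, and the following hold with probability $1-e^{-cn}$. No step sizes lead to a certificate if $M<\theta+\theta_c$. If $0<\theta<\theta_c$, then for every $M$ the test fails throughout a neighbourhood of the whole continuous trajectory, of relative width independent of $n$. The method then never stops if its relative steps have a small sum of squares, or are all below a small multiple of $n^{-3/2}$. If $\theta<0$, prescribed non-summable steps of these kinds do give a certificate from a sufficiently distant start.

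## §1. Introduction

We are concerned with the linear constraints

$$Ax=b,\quad x\ge 0, \tag{1.1}$$

where $A\in R^{m\times n}$ has rank $m$. When (1.1) has no solution, one wants a Farkas certificate, that is, a vector $y$ with $A^Ty\le0$ and $b^Ty>0$.

A classical way to look for a positive solution of (1.1) is to reduce the residual by the affine scaling method of Dikin [5]; see [11]. Wei [13] equips this method with a test of whether the current least-squares multiplier is a Farkas certificate. His Theorem 3.2 asserts that the test succeeds at some iteration whenever (1.1) is infeasible. The proof passes from the convergence of the multipliers to their eventual dual feasibility. Convergence does hold for suitable steps [10], [12], but the limit is a boundary point and may be approached from outside. Indeed the assertion fails for $A=I_2$, $b=(2,-1)^T$, $x^{(0)}=(1,1)^T$, since the first variable always increases. That example is cured by a larger starting point. So one may still hope that the assertion holds for typical data, a distant start and cautious steps.

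Todd [9] explains how primal-dual infeasible methods implicitly search for certificates. Exact solutions can be extracted from interior iterates by an additional projection [14], and such termination has been analysed on random linear programs [3]. We know of no analysis of the test in [13] on random data.

We show that the hope is unfounded. In a Gaussian model with one parameter $\theta$, the system becomes infeasible at $\theta=\theta_c>0$. With cautious steps, however, the test begins to work only at $\theta=0$, however distant the start. The main step is to show that near the trajectory, and away from the end where it reaches a vertex, the search direction has a Gaussian component unless it is almost radial. This component gives some coordinates the wrong sign.

Section 2 gives the model and the algorithm. Section 3 states and proves the results.

## §2. Random Constraints and Algorithm

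Fix $\delta\in(1/2,1)$ and $\theta\in R$, and let $m=\lfloor\delta n\rfloor$. Let $A\in R^{m\times n}$ and $g\in R^m$ have independent standard normal entries, and put

$$b=\theta Ae+\sqrt n\,g,\qquad x^{(0)}=Me, \tag{2.1}$$

where $e=(1,\dots,1)^T$ and $M>0$. The vectors $Ae$ and $\sqrt n\,g$ have the same distribution, so $\theta$ is a signal-to-noise ratio.

An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$ for all large $n$. Positive constants $c,C$ may depend on $\delta$, $\theta$ and other fixed parameters, but not on $n$, $M$ or the iteration. Standard facts on nets, concentration and extreme singular values of Gaussian matrices are used freely.

Products, reciprocals and absolute values of vectors are componentwise. We write $|u|_p$ for the usual norms, and

$$\langle u,v\rangle=u^Tv/n,\qquad \|u\|^2=\langle u,u\rangle,\qquad \langle u\rangle=\langle u,e\rangle .$$

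Bold letters denote elements $\mathbf v=(v_0,v)$ of $H=R\times R^n$, with inner product $u_0v_0+\langle u,v\rangle$. Let $\boldsymbol\xi=(\xi_0/\sqrt n,\xi)$, where $\xi_0,\dots,\xi_n$ are independent standard normal variables.

**Lemma 2.1** (Gordon [7]; Amelunxen, Lotz, McCoy and Tropp [2]). *Fix $a>0$, and let $Z$ be a uniformly distributed subspace of $H$ of codimension $k$.*

*(a) If $S$ is a closed set of unit vectors and $\mathbb E\sup_{\mathbf s\in S}\langle\boldsymbol\xi,\mathbf s\rangle\le\sqrt{k/n}-a$, then w.o.p. $\operatorname{dist}(S,Z)\ge a/7$.*

*(b) If $\Pi$ is the projection onto a closed convex cone and $\mathbb E\|\Pi\boldsymbol\xi\|^2\ge k/n+a$, then w.o.p. $Z$ contains a nonzero point of the cone.*

Part (a) is Gordon's lower bound for $\min_S|G\mathbf s|_2$, with $G$ Gaussian and $Z=\ker G$, divided by the bound $3\sqrt n$ on the norm of $G$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Define

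$$q=\Phi^{-1}(\delta),\qquad \theta_c=\Big(\frac{q}{\varphi(q)-(1-\delta)q}\Big)^{1/2}. \tag{2.2}$$

For example, $\theta_c\approx2.13$ when $\delta=3/4$.

**Theorem 2.2.** *W.o.p., problem (1.1) with data (2.1) is infeasible if $\theta<\theta_c$, and has a strictly feasible solution if $\theta>\theta_c$.*

This is a routine application of Lemma 2.1, proved in Section 3. The method of [13] is the following.

**Algorithm A.** For $k=0,1,\dots$:

(1) With $D_k=\operatorname{diag}(x^{(k)})$ and $r^{(k)}=b-Ax^{(k)}$, compute

$$y^{(k)}=(AD_k^2A^T)^{-1}r^{(k)},\qquad p^{(k)}=D_kA^Ty^{(k)}. \tag{2.3}$$

(2) Stop and report infeasibility if

$$p^{(k)}\le0,\qquad b^Ty^{(k)}>0. \tag{2.4}$$

(3) If $\min_ip_i^{(k)}>-1$, stop with the solution $x^{(k)}+D_kp^{(k)}$.

(4) Otherwise choose $\alpha_k\in(0,1)$ so that $x^{(k+1)}=x^{(k)}+\alpha_kD_kp^{(k)}$ is positive.

The *relative step* is $\gamma_k=\alpha_k|p^{(k)}|_\infty$. On an infeasible system only (2.4) can stop the algorithm. Since $r^{(k+1)}=(1-\alpha_k)r^{(k)}$, every iterate satisfies

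$$x>0,\qquad b-Ax=t\,r^{(0)}\ \text{ for some }t\in(0,1]. \tag{2.5}$$

We call any such $x$ *admissible*. It *passes the test* if (2.4) holds with $x$ in place of $x^{(k)}$.

## §3. Failure of Finite Termination

We prove three theorems. The first allows arbitrary steps.

**Theorem 3.1.** *Fix $\theta<\theta_c$ and $\eta>0$. W.o.p. the following hold for all $M>0$.*

*(a) If $M\le\theta+\theta_c-\eta$, no admissible point passes the test. Thus Algorithm A never stops, whatever its step sizes.*

*(b) If $M\ge\theta+\theta_c+\eta$, some admissible points pass the test.*

The continuous trajectory of the method consists of the admissible points for which $1/x-1/x^{(0)}$ lies in the row space of $A$; see [1], [4]. Our main result says that the points in (b) are far from it.

**Theorem 3.2.** *Fix $0<\theta<\theta_c$. There is $\varepsilon=\varepsilon(\delta,\theta)>0$ such that w.o.p. the following hold for all $M>0$.*

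*(a) The test fails at every admissible $x$ with*

$$\min_y\|1/x-1/x^{(0)}-A^Ty\|\le\varepsilon\|1/x\|. \tag{3.1}$$

*(b) Algorithm A never stops in any run for which*

$$\sum_k\gamma_k^2\le\varepsilon\qquad\text{or}\qquad\sup_k\gamma_k\le\varepsilon n^{-3/2}. \tag{3.2}$$

*For $\theta\le0$ the same holds for all $M$ below any fixed bound $M_1$, with $\varepsilon$ depending also on $M_1$.*

The steps in (b) may be chosen with full knowledge of the data. The third theorem shows that the threshold $\theta=0$ is exact.

**Theorem 3.3.** *Let the relative steps be prescribed numbers $\gamma_k\in(0,1/3]$ with $\sum\gamma_k=\infty$. If $\theta<0$, then w.o.p. there is $M_0$, depending on the data and the steps, such that Algorithm A stops with a certificate for every $M\ge M_0$. If $\theta=0$, this has probability at least $1/2-e^{-cn}$.*

The proofs rest on six lemmas. They concern the uniformly distributed subspaces

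$$W=\{(w_0,w):Aw=w_0\sqrt n\,g\},\qquad V=W^\perp=\{(-g^Ty/\sqrt n,\,A^Ty):y\in R^m\}.$$

**Lemma 3.4.** *There is $c_0=c_0(\delta)>0$ with the following property for large $n$. Let $Z$ be a uniformly distributed subspace of a fixed subspace $H'\subset H$, of codimension at least $(1-\delta)n/2$ in $H'$. Let $F\subset R^n$ be a fixed subspace of dimension at most $c_0n$. With probability at least $1-e^{-n}$, for all $\mathbf z\in Z$ and $f,f'\in F$, at least $c_0n$ indices $i\geq1$ satisfy*

$$\min\{|z_i-f_i|,\,|z_i-f_i'|\}\ge c_0\|\mathbf z\| .$$

*Proof.* Take a partition $I_0,I_1,I_2$ of $\{1,\dots,n\}$ with $|I_0|\le c_0n$. The vectors of $H$ that agree with a member of $F$ on each of $I_1,I_2$ form a space of dimension at most $3c_0n+1$. Let $Y$ be its projection onto $H'$.

If the conclusion fails for a unit vector $\mathbf z$, then $\mathbf z$ is within $c_0$ of some such $Y$. It is therefore within $3c_0$ of a point in a fixed $c_0$-net of the unit sphere of $Y$. A fixed unit vector of $H'$ is within $3c_0$ of $Z$ with probability at most $(Cc_0)^{(1-\delta)n/2}$. So the probability of failure is at most

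$$3^n(3/c_0)^{3c_0n+1}(Cc_0)^{(1-\delta)n/2},$$

which is below $e^{-n}$ for small $c_0$. ∎

In particular, w.o.p.,

$$\|\mathbf z\|\le C\langle|z|\rangle\quad\text{for all }\mathbf z\in V\cup W. \tag{3.3}$$

Consider the pair of dual linear programs

$$\theta^*=\min\{\tau:\ x\ge0,\ (1,x-\tau e)\in W\}=\max\{s_0:\ \mathbf s\in V,\ s\ge0,\ \langle s\rangle=1\}. \tag{3.4}$$

For $\vartheta>0$ let $\mathcal K_\vartheta=\{\mathbf s:s\ge0,\ s_0\ge\vartheta\langle s\rangle\}$, and put $\mathcal K=\mathcal K_{\theta_c}$. Let $\mathcal L$ be the law of $(\xi_1-q)_+/\sqrt{1-\delta}$. The *law* of a vector $s$ is the empirical distribution of its components, and laws are compared in the quadratic Wasserstein distance. The use of Gordon's inequality to identify such a law is familiar from work on the Lasso [8].

**Lemma 3.5.** *For each $\eta>0$ there is $\varepsilon>0$ such that w.o.p.:*

*(a) if $x\ge0$ and $(\sigma,x-\tau e)\in W$, then $|\sigma|+\|x\|\le C|\tau|$, where $C=C(\delta)$;*

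*(b) $|\theta^*-\theta_c|\le\eta$;*

*(c) if $\mathbf s,\mathbf s'\in V$ are unit vectors within $\varepsilon$ of $\mathcal K$, then the law of $s$ is within $\eta$ of $\mathcal L$, and $\|\mathbf s-\mathbf s'\|\le\eta$.*

*Proof.* For the unit vectors of $R\times R^n_+$, the expectation in Lemma 2.1(a) is at most $\sqrt{1/2+1/n}$. Since $\delta>1/2$,

$$c\|(\sigma,x)\|\le\operatorname{dist}((\sigma,x),W)\le|\tau|.$$

This proves (a). It also shows that the primal problem in (3.4), which is feasible for large $\tau$, is infeasible for $\tau\le0$. So both optima are attained.

Let $q'>0$ solve $q'=\vartheta^2\langle(\xi-q')_+\rangle$. The projection of $(0,\xi)$ onto $\mathcal K_\vartheta$ is $(q'/\vartheta,(\xi-q')_+)$. Indeed, this vector lies in the cone, and the remainder $(-q'/\vartheta,\min(\xi,q'))$ is orthogonal to it and lies in the polar cone.

As $n\to\infty$, $q'$ tends in probability to the root $q_\vartheta$ of $q_\vartheta=\vartheta^2\,\mathbb E(\xi_1-q_\vartheta)_+$. The mean squared norm of the projection tends to

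$$\mathbb E\,\xi_1(\xi_1-q_\vartheta)_+=1-\Phi(q_\vartheta).$$

This decreases strictly in $\vartheta$ and equals $1-\delta$ at $\vartheta=\theta_c$. Since $V\cap\mathcal K_\vartheta\ne\{0\}$ exactly when $\theta^*\ge\vartheta$, Lemma 2.1 gives (b).

Let $\Pi$ be the projection onto $\mathcal K$. A unit vector $\mathbf s\in\mathcal K$ satisfies

$$\langle\boldsymbol\xi,\mathbf s\rangle\le\langle\Pi\boldsymbol\xi,\mathbf s\rangle=\|\Pi\boldsymbol\xi\|\Big(1-\tfrac12\big\|\mathbf s-\Pi\boldsymbol\xi/\|\Pi\boldsymbol\xi\|\big\|^2\Big),$$

and the law of the normalized projection tends to $\mathcal L$. Let $S$ consist of the unit vectors of $\mathcal K$ whose law is at distance at least $\eta'$ from $\mathcal L$, with $\eta'$ small. The expectation in Lemma 2.1(a) is then at most $\sqrt{1-\delta}\,(1-\eta'^2/2)+o(1)$. So $S$ stays at a constant distance from $V$, which proves the first assertion of (c).

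Apply that assertion, with a much smaller $\eta$, to $\mathbf s$, $\mathbf s'$ and their normalized midpoint. All three have mean close to the mean of $\mathcal L$, which is positive. Hence the midpoint has norm close to 1, and the parallelogram law gives the second assertion. ∎

Theorem 2.2 follows from (b). If $x^*$ is optimal in (3.4) and $\theta>\theta^*$, then $x^*+(\theta-\theta^*)e$ is strictly feasible. If $\theta<\theta^*$, there is no solution.

Let $x^*$ and $\mathbf s^*$ be basic optimal solutions of (3.4). By general position, almost surely the support $B$ of $x^*$ has $m-1$ elements and $s^*$ is positive exactly on its complement $N$. By (3.3), $\|\mathbf s^*\|\le C$. For $x>0$ we have $1=\langle s^*\rangle^2\le\langle s^*,x\rangle\langle s^*,1/x\rangle$, so

$$\langle s^*,x\rangle\,\|1/x\|\ge c. \tag{3.5}$$

The next lemma is the central one. It says that a nonnegative least-squares multiplier can have almost no random part.

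**Lemma 3.6.** *Given $K,\eta>0$, there are $\epsilon,c>0$ with the following property for large $n$. Fix $\bar x>0$ with $\|\bar x\|,\|1/\bar x\|\le K$, and orthogonal vectors $\mathbf s,\mathbf u\in H$, possibly zero. Let $V$ be uniformly distributed among the $m$-dimensional subspaces containing $\mathbf s$ and orthogonal to $\mathbf u$, and let $W=V^\perp$. Then with probability at least $1-e^{-cn}$:*

*(R) If $\mathbf v\in V$ and $\mathbf w\in W$ have norm at most $K$, $v\ge0$, and $|1+w_i-\bar x_i^2v_i|\le\epsilon$ for all but $\epsilon n$ indices, then*

$$\operatorname{dist}(\mathbf v,R\mathbf s)\le\eta,\qquad\operatorname{dist}(\mathbf w,R\mathbf u)\le\eta .$$

*Proof.* Let $\zeta>0$ be small and $\epsilon=\zeta^3$. The constants in this proof do not depend on $\zeta$.

Truncate $\bar x_i^2$ to $[\zeta,1/\zeta]$ and round it to a grid of mesh $\zeta^3$ in that interval, obtaining $\omega_i$. The truncation affects at most $2K^2\zeta n$ indices. Put $\Omega=\operatorname{diag}(1,\omega)$.

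For a pair as in (R), the vector $\Omega\mathbf v-\mathbf w$ has norm at most $2K/\zeta$. It is within $(K+1)\zeta^3$ of a vector that equals 1 at all but $(2K^2+1)\zeta n$ of the indices $1,\dots,n$. Hence it is within $C\zeta^3$ of a member $\mathbf h$ of a fixed net of size at most $\exp(Cn\zeta\log(1/\zeta))$.

Every $\mathbf h$ has a unique decomposition $\mathbf h=\Omega\hat{\mathbf v}-\hat{\mathbf w}$ with $\hat{\mathbf v}\in V$ and $\hat{\mathbf w}\in W$. Taking the inner product with $\hat{\mathbf v}$ gives $\|\hat{\mathbf v}\|\le\|\mathbf h\|/\zeta$, and then $\|\hat{\mathbf w}\|\le2\|\mathbf h\|/\zeta^2$. By linearity,

$$\|\mathbf v-\hat{\mathbf v}\|+\|\mathbf w-\hat{\mathbf w}\|\le C\zeta .$$

It therefore suffices to find $c_1>0$, independent of $\zeta$, such that for each fixed $\mathbf h$ and large $n$ the event

$$\|\hat{\mathbf v}\|\le2K,\quad\|\min(\hat v,0)\|\le c_1,\quad\max\{\operatorname{dist}(\hat{\mathbf v},R\mathbf s),\operatorname{dist}(\hat{\mathbf w},R\mathbf u)\}\ge\eta/2 \tag{3.6}$$

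has probability at most $e^{-c_1n}$. For small $\zeta$, a union bound over the net then finishes the proof.

Call the level sets of $\omega$ blocks. Their number is bounded independently of $n$. Let $F$ be spanned by the restrictions of $h,s,u$ to the blocks, and write $\hat v=f+v'$ with $f\in F$ and $v'\perp F$. Then $\hat w-\omega v'\in F$.

Apply Lemma 3.4 to $V\cap\mathbf s^\perp$ and $W\cap\mathbf u^\perp$ in $H'=\{\mathbf s,\mathbf u\}^\perp$. Outside an event of probability $2e^{-n}$, (3.6) implies that $\max(1,\omega_i)|v_i'|\ge c_0\eta/2$ for at least $c_0n$ indices. Since $\langle\omega\rangle\le K^2+1$, at least $c_0n/2$ indices have $|v_i'|\ge\eta_1$, for a constant $\eta_1>0$.

Let $\chi_i$ be the root mean square of $v'$ on the block of $i$. Blocks with $\chi_i<a$ contain at most $na^2/\eta_1^2$ of these indices. Also $\|\chi\|,\|f\|\le2K$. So, for suitable constants $a,K_1>0$, the set

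$$I=\{i:\ a\le\chi_i\le K_1,\ |f_i|\le K_1\}$$

has at least $c_0n/4$ elements.

Consider the orthogonal maps that act within blocks and fix $F$ and the zeroth axis pointwise. They commute with $\Omega$, fix $\mathbf h$, and preserve the distribution of $V$. Hence, given $f$ and $\chi$, the vector $v'$ is uniform on a product of spheres, one in each block's part of $F^\perp$.

We may thus write $v'=\chi\xi'$, where $\xi'$ is the point nearest to a standard normal vector $\xi$ in the corresponding product of spheres of root mean square 1. (Take $\xi'=0$ on a block where $F^\perp$ is trivial.) The function $\|\xi-\xi'\|$ has mean $o(1)$ and is $n^{-1/2}$-Lipschitz in $\xi$.

The events $f_i+\chi_i\xi_i\le-1$, $i\in I$, are independent, and each has probability at least $\Phi(-(K_1+1)/a)$. By Chernoff's bound and Gaussian concentration, there are constants $c_2,c_3>0$ such that, with conditional probability at least $1-e^{-c_3n}$, at least $c_2^2n$ of them occur and $K_1\|\xi-\xi'\|\le c_2/2$. In that case $\|\min(\hat v,0)\|\ge c_2/2$. This gives the required bound for (3.6). ∎

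Call $x>0$ an *$\varepsilon$-centre* with parameters $(\beta,\rho)$ if

$$(\rho,x-e)\in W,\qquad 1/x=\beta e+s+E,\qquad\mathbf s\in V,\qquad\|E\|\le\varepsilon\|1/x\|. \tag{3.7}$$

A $0$-centre is simply called the centre. It is the unique minimizer of $\langle\beta x-\log x\rangle$ subject to the first condition. It depends on $V$, but a change of variables of Kac–Rice type lets us treat it as fixed.

**Lemma 3.7.** *Fix $K,\eta>0$ and $\beta,\rho\ge0$, and take $\epsilon$ from Lemma 3.6. W.o.p., if the centre $\bar x$ exists, with dual vector $\bar{\mathbf s}$, then:*

*(a) if $\rho>0$ and $\|\bar x\|,\|1/\bar x\|\le K$, property (R) holds with $\mathbf s=\bar{\mathbf s}$ and $\mathbf u=(\rho,\bar x-e)$;*

*(b) if $\rho=0$, then $|\bar s_0|\le\eta\|\bar s\|$.*

*Proof.* Write $\bar s=A^Ty$. If $\rho=0$, then $y$ depends on $A$ alone. So (b) follows from the normal tail bound for $g^Ty$ and from $\|A^Ty\|\ge c|y|_2$.

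Let $\rho>0$. For fixed $A$, the formulas

$$\bar x=1/(\beta e+A^Ty),\qquad g=A(\bar x-e)/(\rho\sqrt n)$$

map $\{y:\beta e+A^Ty>0\}$ bijectively onto the set of $g$ for which the centre exists. The absolute Jacobian is a constant multiple of $J=\det(A\operatorname{diag}(\bar x)^2A^T)$. Hence, for an event $\mathcal B$ determined by $V$ and $\bar x$,

$$\mathbb P(\mathcal B)=C_n\int\mathbb E_A\big[1_{\{\beta e+A^Ty>0\}}\,1_{\mathcal B}\;e^{-|g|_2^2/2}J\big]\,dy, \tag{3.8}$$

where $C_n$ does not depend on $\mathcal B$.

For fixed $y$, rotate the rows of $A$ so that $y$ lies on the first axis, and condition on the first row. This fixes $\bar x$, $\bar{\mathbf s}$ and $\mathbf u$. Each other row $a_j$ carries the weight $\exp(-(|a_j|_2^2+g_j^2)/2)$. After normalization, this makes the vectors $(-g_j/\sqrt n,a_j)$ independent isotropic Gaussians in $\mathbf u^\perp$. Under the resulting measure $\mathbb P'$, the space $V$ is distributed as in Lemma 3.6.

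Under $\mathbb P'$, $J$ is a constant times the Gram determinant of $m-1$ independent, identically distributed, centred Gaussian vectors. Diagonalize their covariance and apply the Cauchy–Binet formula. This writes $J$ as a nonnegative combination of terms $(\det G)^2$, with $G$ standard Gaussian of order $m-1$. Each term is a product of independent chi-square variables with $1,\dots,m-1$ degrees of freedom. Its second moment is therefore $\prod_{j<m}(1+2/j)\le m^2$ times its squared mean. By Minkowski's inequality, $\mathbb E'J^2\le m^2(\mathbb E'J)^2$.

Let $\mathcal B$ be the failure of (a). The Cauchy–Schwarz inequality and Lemma 3.6 give $\mathbb E'[1_{\mathcal B}J]\le me^{-cn/2}\,\mathbb E'J$. Substitute this in (3.8). Since (3.8) without the factor $1_{\mathcal B}$ is at most 1, we obtain $\mathbb P(\mathcal B)\le me^{-cn/2}$. ∎

**Lemma 3.8.** *Assume (3.3) and Lemma 3.5(a), and fix $a>0$. For parameters in $[0,1]\times[0,(1-a)/\theta^*]$ the centre exists. If $\varepsilon$ is small, every $\varepsilon$-centre with such parameters satisfies $\|x\|+\|1/x\|+\|\mathbf s\|\le C$. Moreover, if $\bar x$ is the centre for $(\bar\beta,\bar\rho)$ in the same range, then*

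$$\|x-\bar x\|+\|\mathbf s-\bar{\mathbf s}\|\le C\sqrt\Lambda,\qquad\Lambda=|\beta-\bar\beta|+|\rho-\bar\rho|+\varepsilon .$$

*Proof.* The set $\{x\ge0:(\rho,x-e)\in W\}$ is bounded by Lemma 3.5(a), and contains $x^\circ=\rho x^*+(1-\rho\theta^*)e\ge ae$. So the centre exists. Since $\langle s,x^\circ-x\rangle=0$,

$$a\langle1/x\rangle\le\langle x^\circ,1/x\rangle=1+\langle x^\circ-x,\beta e+E\rangle\le C(1+\|E\|).$$

Now (3.3) gives $\|\mathbf s\|+\|1/x\|\le C(1+\|E\|)$, and the first bound follows.

Orthogonality of $(\rho-\bar\rho,x-\bar x)$ and $\mathbf s-\bar{\mathbf s}$ gives $\langle(x-\bar x)^2/(x\bar x)\rangle\le C\Lambda$. By the Cauchy–Schwarz inequality, $\langle|x-\bar x|\rangle$ and $\langle|1/x-1/\bar x|\rangle$ are at most $C\sqrt\Lambda$. Another use of (3.3) completes the proof. ∎

We now express the algorithm in this notation. Suppose that $M-\theta\ge\theta_c/2$, and put $\kappa=1/(M-\theta)$. For an admissible $x$, with $t$ as in (2.5), put $\sigma=1-t$ and $\tau=M-\sigma/\kappa$. Let $\mathbf v\in V$ correspond to the multiplier $-\kappa(A\operatorname{diag}(x)^2A^T)^{-1}r^{(0)}$, and let $d=x^2v$. Then

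$$(\sigma,x-\tau e)\in W,\qquad\mathbf w:=(-\kappa,d-e)\in W, \tag{3.9}$$

and $x$ passes the test exactly when

$$v\ge0,\qquad v_0>\theta\langle v\rangle. \tag{3.10}$$

Taking inner products of (3.9) with $\mathbf s^*$ and $\mathbf v$ gives

$$\mu:=\langle s^*,x\rangle=\tau-\theta^*\sigma,\qquad\langle s^*,d\rangle=1+\kappa\theta^*,\qquad\|xv\|^2=\langle v\rangle+\kappa v_0. \tag{3.11}$$

In particular $0<\mu\le\tau\le M$. A step replaces $x$ by $x-\Delta d$, where $\Delta=\alpha t/\kappa$, and decreases $\mu$ by at least $\Delta$. The level $\mu=0$ corresponds to $\sigma^*=\kappa M/(1+\kappa\theta^*)\le CM$ and to the point $x^\dagger=\sigma^*x^*$.

**Lemma 3.9.** *There are $C,\varepsilon_0>0$ such that w.o.p., for all $M\ge\theta+\theta_c/2$ and $\varepsilon\le\varepsilon_0$, every iterate of a run satisfying (3.2) satisfies (3.1) with $C\varepsilon$ in place of $\varepsilon$.*

*Proof.* Put $\pi^{(j)}=\Delta_jx^{(j)}v^{(j)}$, so that $|\pi^{(j)}|_\infty=\gamma_j\le1/2$. From $x^{(j+1)}=x^{(j)}(e-\pi^{(j)})$ we get

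$$1/x^{(k)}=e/M+s^{(k)}+E^{(k)},$$

where

$$\mathbf s^{(k)}=\sum_{j<k}\Delta_j\mathbf v^{(j)},\qquad 0\le E^{(k)}\le2\sum_{j<k}(\pi^{(j)})^2/x^{(j)}. \tag{3.12}$$

We omit the iteration index when possible and write $\nu=\|1/x\|$. Clearly $\langle s,x\rangle\le1$. Also $\langle1/x\rangle\ge1/\|x\|\ge c/M$, so (3.3) yields

$$\nu+\|\mathbf s\|\le C(\langle1/x\rangle+\|E\|). \tag{3.13}$$

*First suppose that $\sum\gamma_k^2\le\varepsilon$.* By (3.11), the quantity $L=1/M+\langle s\rangle+\kappa s_0$ is nondecreasing along the run. By (3.9),

$$1\ge\langle s,x\rangle=M\langle s\rangle-(M-\tau)(L-1/M),$$

so $\langle s\rangle\le L$. With (3.13) this gives

$$\nu\le C(L+\|E\|),\qquad L\le C(\nu+\|E\|).$$

If $\|E^{(j)}\|\le L_j$ for $j<k$, then (3.12) gives $\|E^{(k)}\|\le2\sum_{j<k}\gamma_j^2\nu_j\le C\varepsilon L_k$. For small $\varepsilon$ this closes an induction, and it follows that $\|E^{(k)}\|\le C\varepsilon\nu_k$.

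*Now suppose that $\gamma_k\le\gamma=\varepsilon n^{-3/2}$.* We need two crude bounds, both valid w.o.p.

First, $d$ is a convex combination of the basic solutions of $Ad=Ae-\kappa\sqrt n\,g$, by the Cauchy–Binet formula; see [12]. A square Gaussian matrix of order $m$ has least singular value below $u$ with probability at most $Cu\sqrt m$ [6]. A union bound over the bases gives $|d|_\infty\le Cne^{2n}$ for all $x$.

Second, for each set $B$ of $m-1$ indices, the first $m-1$ components of $\sqrt n\,[A_B,-Ae]^{-1}g$ are normal given $A$. Their variances are bounded below, because the columns of $A$ have length $O(\sqrt n)$. A union bound gives $x_i^*\ge e^{-2n}$ on the support of $x^*$.

We prove by induction that

$$\mu\|E\|+\langle x^\dagger,E\rangle\le1. \tag{3.14}$$

The point $x^\circ=(1-\mu/M)x^\dagger+\mu e$ satisfies $Ax^\circ=Ax$. At an iterate obeying (3.14) we therefore have

$$\langle x^\circ,1/x\rangle=\langle x,s\rangle+\langle x^\circ,e/M+E\rangle\le C, \tag{3.15}$$

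and so $\nu\le C/\mu$ by (3.13). Further, $\|xv\|^2\le C\|\mathbf v\|\le C\nu\|xv\|$ by (3.11) and (3.3). Thus $\|xv\|\le C/\mu$ and $\|v\|\le C/\mu^2$.

Assume (3.14) for $j<k$. The $j$th term in the bound (3.12) for $E^{(k)}$ has norm at most $C\gamma\Delta_j/\mu_j^2$. Summing gives $\mu_k\|E^{(k)}\|\le C\gamma$.

The inner product of that term with $x^\dagger$ is at most $C\gamma\Delta_j\psi(\mu_j)$, where

$$\psi(\mu)=\min\{\sigma^*/\mu^2,\ \sqrt n/\mu,\ e^{5n}/\sigma^*\}.$$

The first of these bounds follows from $\|x^\dagger\|\le C\sigma^*$, and it implies the other two when $\mu>M/2$. When $\mu\le M/2$, (3.15) gives $\langle x^\dagger,1/x\rangle\le C$, so the inner product is at most $C\gamma\max_{i\in B}|\pi_i|$. The second bound then follows from $|\pi_i|\le\Delta\sqrt n\,\|xv\|$. The third follows from $|\pi_i|=\Delta|d_i|/x_i$, from $x_i\ge x_i^\dagger/(Cn)$, and from the two crude bounds.

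Since $\psi$ is nonincreasing,

$$\langle x^\dagger,E^{(k)}\rangle\le C\gamma\int_0^\infty\psi(\mu)\,d\mu\le C\gamma n^{3/2}=C\varepsilon .$$

This proves (3.14) for $k$. Finally, $\|E^{(k)}\|\le C\gamma/\mu_k\le C\gamma\nu_k$ by (3.5). ∎

**Proof of Theorem 3.1.** If an admissible point passes the test, then $-Dp/t$ is a nonnegative solution of $Ad=(M-\theta)Ae-\sqrt n\,g$. Lemma 3.5(b), applied to $-g$, forces $M-\theta>\theta_c-\eta$. This proves (a).

In case (b), the same lemma provides $\bar d>0$ with $A\bar d=Ae-\kappa\sqrt n\,g$. For small $u>0$ put $x_N=u(\bar d_N/s_N^*)^{1/2}$, and determine $x_B$ and $t$ from $Ax+tr^{(0)}=b$. The matrix $[A_B,r^{(0)}]$ is nonsingular because $s_B^*=0$ and $\langle s^*,\bar d\rangle>0$. As $u\to0$ we have $x\to x^\dagger$ and $t\to1-\sigma^*\in(0,1)$, so $x$ is admissible.

The direction $d$ at $x$ minimizes $u^2\sum d_i^2/x_i^2$ subject to $Ad=A\bar d$. These constraints say that $\langle s^*,d-\bar d\rangle=0$ and that $d_B$ is a fixed affine function of $d_N$. The objective tends to $\sum_Ns_i^*d_i^2/\bar d_i$, whose minimizer on that hyperplane is $\bar d_N$. Hence $d\to\bar d>0$ and $u^2\mathbf v\to\mathbf s^*$. Since $\theta^*>\theta$, (3.10) holds for small $u$. ∎

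**Proof of Theorem 3.2.** By Theorem 3.1(a) we may assume $M-\theta\ge\theta_c/2$. By Lemma 3.9 it is enough to prove (a).

List the following countably many events, for rational $K,\eta,\beta,\rho$: that of Lemma 3.4 for $V$ and $W$ with $F=Re$; those of Lemmas 3.5 and 3.7; and those of Lemma 3.6 with $\bar x=e$ and $\mathbf s=\mathbf u=0$. Each holds w.o.p.

Suppose that (a) is false. Then for every $j$ there is an instance with $n\ge j$ that lies in the first $j$ events and has, for some $M$, an admissible point that passes the test and satisfies (3.1) with $\varepsilon=1/j$. We derive a contradiction along this sequence, passing to subsequences freely.

Replace $x$ by $x/\tau$ and $\mathbf v$ by $\tau^2\mathbf v$. This preserves $d$ and (3.10). The point $x$ becomes an $o(1)$-centre with $\beta=\tau/M\in(0,1]$ and $\rho=\sigma/\tau\in[0,1/\theta^*)$. Let $\beta\to\beta_\infty$ and $\rho\to\rho_\infty$. Since $d\ge0$, Lemma 3.5(a) gives

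$$\|x\|\le C,\qquad\|d\|\le C. \tag{3.16}$$

Put $z=s^*/\|\mathbf s^*\|$. Its law tends to $\mathcal L$, so the $z_i^2$ are uniformly integrable. Also $\langle z,d\rangle\ge c$ by (3.11). With (3.16), it follows that for some $a>0$ the set $I=\{i:z_i\ge a,\ d_i\ge a\}$ has at least $an$ elements. On at least half of $I$ the $x_i$ are bounded by a constant. As $v=d/x^2$, we obtain

$$\langle v\rangle\ge c. \tag{3.17}$$

*Case 1: $\rho_\infty=1/\theta_c$.* Here $\langle s^*,x\rangle=1-\theta^*\rho\to0$, so $\nu=\|1/x\|\to\infty$ by (3.5). In (3.7) we have $\|s-1/x\|=o(\nu)$ and

$$\rho s_0=\langle s\rangle-\langle s,x\rangle=\langle1/x\rangle+o(\nu).$$

Thus $\mathbf s/\|\mathbf s\|$ is within $o(1)$ of $\mathcal K$. Lemma 3.5(c) gives $1/x=\|\mathbf s\|(z+o(1))$, the error being measured in norm. On $I$ this yields $\|v\|\ge c\|\mathbf s\|^2\to\infty$.

Next, $\langle v,x\rangle\le\|xv\|=\langle d,v\rangle^{1/2}=o(\|v\|)$, and $\rho v_0=\langle v\rangle-\langle v,x\rangle$. The same lemma gives $v=\|\mathbf v\|(z+o(1))$.

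Fix $\eta>0$. For all but $o(n)$ of the indices with $z_i>\eta$ we now have $d_i=x_i^2v_i\ge c/z_i$, with $c$ independent of $\eta$. Hence

$$\liminf\|d\|^2\ge c^2\int_{u>\eta}u^{-2}\,d\mathcal L(u).$$

The law $\mathcal L$ has positive density at $0+$, so the integral is unbounded as $\eta\to0$. This contradicts (3.16).

In the remaining cases $\rho_\infty<1/\theta_c$, and Lemma 3.8 bounds $\|1/x\|$. The vector $\mathbf v$ is bounded too, since $\|\mathbf v\|^2\le C\|1/x\|^2\|xv\|^2\le C\|v\|$. Fix a rational $K$ bounding $\|\mathbf v\|$, $\|\mathbf w\|$ and the norms in Lemma 3.8.

Given a small rational $\eta$, take $\epsilon\le\eta$ as in Lemma 3.6. Choose rational $\bar\beta\in[0,1]$ and $\bar\rho>0$ near $\beta_\infty$ and $\rho_\infty$, and let $\bar x$ be their centre. If they are near enough, Lemma 3.8 and Markov's inequality give $|x_i^2-\bar x_i^2|v_i\le\epsilon$ for all but $\epsilon n$ indices. By Lemma 3.7(a) there are scalars $\lambda,\lambda'$ with

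$$\|\mathbf v-\lambda\bar{\mathbf s}\|\le\eta,\qquad\|(-\kappa,d-e)-\lambda'(\bar\rho,\bar x-e)\|\le\eta. \tag{3.18}$$

The constants below do not depend on $\eta$.

*Case 2: $0<\rho_\infty<1/\theta_c$.* We may assume $\bar\rho\ge\rho_\infty/2$. The zeroth component of the second relation in (3.18) gives $\lambda'\le2\eta/\rho_\infty\le1/2$. So the polynomial

$$Q(T)=\lambda(T-\bar\beta T^2)-\lambda'(T-1)-1$$

has $|Q(0)|\ge1/2$. Moreover,

$$Q(\bar x_i)=\bar x_i^2(\lambda\bar s_i-v_i)+(\bar x_i^2v_i-d_i)+\big(d_i-1-\lambda'(\bar x_i-1)\big).$$

For all but $c_0n/2$ indices, therefore, $\bar x_i\le C$ and $|Q(\bar x_i)|\le C\eta$.

Write $Q(T)=Q(0)(1-T/T_1)(1-T/T_2)$, allowing complex or infinite roots. For each such index, one of the two factors is at most $C\sqrt\eta$ in modulus. So $\bar x_i$ is within $C\sqrt\eta$ of one of two real numbers independent of $i$. Lemma 3.4 now gives

$$\rho_\infty/2\le\|(\bar\rho,\bar x-e)\|\le C\sqrt\eta,$$

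which is false for small $\eta$.

*Case 3: $\rho_\infty=0$ and $\|\mathbf s\|\to0$.* Then $\|1/x-\beta e\|\to0$, and $\beta_\infty>0$ by (3.16). All but $o(n)$ components of $x$ are thus within $o(1)$ of one constant. Lemma 3.4 forces $\|x-e\|\to0$. Property (R) for $\bar x=e$, with both fixed vectors zero, gives $\|\mathbf v\|\to0$. This contradicts (3.17).

*Case 4: $\rho_\infty=0$ and $\|\mathbf s\|\ge c$.* Suppose first that $M\le M_1$. Then $1-\beta=\sigma(M-\theta)/M\le C\rho\to0$. The centre for $(1,0)$ is $e$, with zero dual vector, so Lemma 3.8 gives $\|\mathbf s\|\to0$, a contradiction.

It remains to treat $\theta>0$. By Lemma 3.8 we may assume $\|\bar{\mathbf s}\|\ge c$, so that $|\lambda|\le C$. Compare $\bar{\mathbf s}$ with the dual vector of the centre for $(\bar\beta,0)$. Lemmas 3.8 and 3.7(b) give $|\bar s_0|\le\eta$ if $\bar\rho$ was chosen small enough. Then $|v_0|\le C\eta$ by (3.18). But (3.10) and (3.17) give $v_0>c\theta$, a contradiction for small $\eta$. ∎

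**Proof of Theorem 3.3.** Up to scaling, the run from $Me$ is the run from $e$ with right-hand side $b/M$. Consider first the run from $e$ with right-hand side zero, which depends on $A$ alone. We use the centring argument for homogeneous problems, as in [10].

Here $p=-Pe$, where $P$ is an orthogonal projection. So $|p|_2\le\sqrt n$, and $u=e+p$ satisfies $e^Tu=|u|_2^2$. W.o.p. the kernel of $A$ contains no nonzero nonnegative vector. Since $xu$ lies in it, $|p|_\infty\ge1$, and hence $\gamma_k/\sqrt n\le\alpha_k\le1/3$.

The points $x/t$ stay in the bounded set $\{x'\ge0:Ax'=Ae\}$. A step multiplies them by $e+au$, where $a=\alpha/(1-\alpha)\le1/2$ and $au_i\ge-1/3$. So $\sum_i\log(x_i/t)$ increases by at least

$$(a-a^2)|u|_2^2\ge\alpha|u|_2^2/2 .$$

That sum is bounded above and $\sum\alpha_k=\infty$. Hence there is a first iteration $k$ with $|u|_2<1$. At that iteration $p<0$, and the multiplier $y$ is independent of $g$.

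For $\theta\le0$,

$$b^Ty=|\theta|\,|A^Ty|_1+\sqrt n\,g^Ty .$$

By (3.3), $|A^Ty|_1\ge cn|y|_2$ w.o.p. Thus $b^Ty>0$ holds w.o.p. if $\theta<0$, and with conditional probability $1/2$ if $\theta=0$.

The first $k$ iterations depend continuously on the right-hand side. So the strict inequalities $p<0$ and $b^Ty>0$ persist for $b/M$ when $M$ is large, and the algorithm stops by iteration $k$. ∎

Thus generic data, a distant start and cautious steps do not restore Theorem 3.2 of [13]. Our results do not cover a fixed relative step independent of $n$ when $0<\theta<\theta_c$ and $M>\theta+\theta_c$. For such runs we have shown only that a certificate cannot appear inside the region (3.1).
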